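# Logarithmic Probation for Sybil-Resistant Distributed Training

Claude

*Autonomous unpublished manuscript*

## Abstract

Open collaborative training must admit strangers without letting one attacker pose as many of them. Gorbunov et al. (2022) propose, as a heuristic, a probation period during which $m$ validators recompute the newcomers' gradients. With $n$ GPUs it lasts order $n/m$ steps, and longer if fake names flood the queue. We study how short probation can be. With public minibatch seeds, $\Omega(n/m)$ steps are necessary. If newcomers choose their seeds privately, $O(\log\frac nm\cdot\log\log\frac Nn)$ steps suffice for $N$ names, whatever share of the GPUs the attacker owns. A single validator then recomputes only $O(\log\log N)$ gradients in total. We also prove that every protocol needs $\Omega(\log\frac nm)$ steps. The bounds match for $N=O(n)$ and differ by a doubly logarithmic factor in general. If honest applicants are known to own a majority of the GPUs by a fixed margin, constant probation suffices for every $N$.

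## 1 Introduction

Volunteers can train a large model by pooling their hardware. Byzantine-tolerant protocols protect such a run as long as malicious participants form a minority. In an open system, however, names are free. An attacker with one GPU can register a million of them, which is known as a Sybil attack (Douceur, 2002).

Gorbunov et al. (2022, Section 3.3 and Appendix F) suggest using gradients as the entry ticket to their protocol BTARD. A newcomer publishes hashes of gradients computed from public seeds, and becomes trusted once validators have recomputed enough of them. The aim is to make influence proportional to computing power. The authors present this mechanism as a heuristic.

Checking a gradient, unlike checking a hash puzzle, occupies a GPU for a whole step. With $n$ peers and $m$ validators, a newcomer waits about $n/m$ steps for each approval. Moreover, each fake name costs a recomputation to remove, so $N$ fake names can hold up the queue for $\Omega(N/m)$ steps.

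In this work, we ask how far these waiting times can be reduced. We obtain the following results:

- We construct a protocol with logarithmic probation that admits attackers only in proportion to their GPUs. It works even if only one applicant is honest, although that applicant's work is rarely recomputed.
- We prove a logarithmic lower bound for all protocols, including adaptive ones with secret checks.
- We prove a linear lower bound for public seeds. Letting newcomers hide their seeds therefore gives an exponential improvement.
- We give a constant-time protocol for the case in which honest applicants own most of the GPUs.

## 2 Related work

### 2.1 Byzantine-tolerant training

Gorbunov et al. (2022) prove convergence for SGD with random recomputations and bans. Tupitsa et al. (2023) extend this approach to variational inequalities. Both analyses start from a list of peers with a bounded Byzantine fraction. We study the cost of producing that list.

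### 2.2 Sybil defenses

Resource testing goes back to Douceur (2002) and was developed by Aspnes et al. (2005), Gupta et al. (2020), and Maleki et al. (2026), among others. These works treat verification as cheap and check work separately for each name. To our knowledge, no earlier work determines the admission time when the verifier can check only a vanishing fraction of the names.

### 2.3 Verification with untrusted helpers

**Crowdsourcing and delegation.** The closest result is due to Steinhardt et al. (2016). They use few trusted evaluations against an adversarial crowd, with work per participant polynomial in the inverse honest fraction. For us, that fraction can be $1/N$. The supervision hierarchy of de Alfaro et al. (2016) needs constant trusted work but assumes rational workers. Refereed delegation (Canetti et al., 2011) needs only one honest server, but that server performs the entire computation.

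**Borrowed techniques.** Our bookkeeping draws on proportional betting (Kelly, 1956), market scoring rules (Hanson, 2003), and their use for reputation (Resnick and Sami, 2007). We also use backtracking walks (Feige et al., 1994) and majority propagation through expanders (Makur et al., 2020). Our attacks are related to the heavy-query method (Impagliazzo and Rudich, 1989). One of them uses random offsets as in Bender et al. (2019).

## 3 Method

Section 3.1 defines the admission problem, Section 3.2 describes our protocol, and Section 3.3 states the bounds. All proofs are in the appendix.

### 3.1 Admission by recomputation

A *task* $x\in\{0,1\}^\kappa$ represents a minibatch seed. Its *answer* $H(x)\in\{0,1\}^\kappa$ represents the hash of the gradient. The following assumption formalizes the premise of Gorbunov et al. that gradient computations have no shortcuts.

**Assumption 3.1.** $H$ is a uniformly random function available only through evaluations, and $\kappa$ is sufficiently large.

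The validators form one honest party, the *gate*, which talks to $N$ *names* over private channels. Of these names, $h$ are honest. The others are *Sybils* run by one attacker. In one *step*, the gate evaluates $H$ at most $m\ge1$ times, each honest name at most once, and the attacker at most $a$ times. Communication and all other computation are free.

The gate knows a bound $n\ge a+h$. It may also be promised that $h\ge h_0$, where $h_0=0$ means no promise. After $T$ steps, it admits a set of names.

With *private seeds*, the attacker sees nothing of the honest names' coins, evaluations, or messages. With *public seeds*, it is told which task each honest name is about to evaluate, but not the answer.

**Definition 3.2.** A protocol is *$\varepsilon$-proportional* if it admits each honest name with probability at least $1-\varepsilon$ and admits at most $a+\varepsilon n$ Sybils in expectation.

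### 3.2 Sweeps

Our basic procedure makes applicants grade one another on a shrinking pool of tasks. Each report acts as a bet that is bought at the current price and sold at the next step's price. Only the last pool is recomputed.

> **Algorithm 1: Sweep**
>
> **Input:** a pool $P_0$ of $k=m2^L$ tasks with $L\ge1$; a set $S$ of names with weights $p_i>0$; parameters $\eta\in(0,\frac12]$ and $\theta>0$.
>
> 1. For $t=0,\dots,L-1$, announce $P_t$. Each name $i$ reports at most one pair $z_i^t=(x,y)$ with $x\in P_t$. An honest name picks $x$ uniformly and sets $y=H(x)$. Then draw a uniformly random half $P_{t+1}\subset P_t$.
> 2. Evaluate the $m$ tasks of $P_L$ and set $q_L(x,y)=\mathbb 1[y=H(x)]$.
> 3. Give each $i\in S$ three accounts $w_i^0=w_i^1=w_i^2=p_i$. Call $w_i^t$ *live* if $w_i^t\le\theta$. For $t<L$, define the prices
> $$q_t(z)=\min\Big\{1,\ |P_t|\sum_{i\in S:\ z_i^t=z,\ w_i^t\le\theta}w_i^t\Big\}.$$
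> If $w_i^t$ is live and the task of $z_i^t$ lies in $P_{t+1}$, set
> $$w_i^{t+3}=w_i^t\,\frac{\eta+q_{t+1}(z_i^t)}{\eta+q_t(z_i^t)}.$$
> Otherwise set $w_i^{t+3}=w_i^t$.
> 4. Name $i$ *wins* if some $w_i^t$ exceeds $\theta$. With $w_i=\frac13(w_i^L+w_i^{L+1}+w_i^{L+2})$, its new weight is
> $$p_i'=\min\{\theta,w_i\}\exp\Big(\sum_{j\in S}(p_j-w_j)\Big).$$

A sweep takes $L+1$ steps. The full protocol has two stages. The first uses $O_\varepsilon(\log\log(4+N/n))$ sweeps to reduce the applicants to $O(n)$ candidates. The second uses $O_\varepsilon(1)$ sweeps to reach proportionality.

### 3.3 Complexity analysis

**Table 1.** Probation length for fixed $\varepsilon$. Lower bounds assume $N\ge7n$ and $h_0<n/2$. Additive constants inside logarithms are omitted.

| Setting | Upper bound | Lower bound |
|---|---|---|
| Heuristic of Gorbunov et al. | order $n/m$ plus queueing, no guarantee | |
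| Public seeds | | $\Omega\big(\frac{n}{m+h_0}\big)$ |
| Private seeds, $N=O(n)$ | $O\big(\log\frac{n}{m+h_0}\big)$ | $\Omega\big(\log\frac{n}{m+h_0}\big)$ |
| Private seeds, any $N$, no promise | $O\big(\log\frac nm\log\log\frac Nn\big)$ | $\Omega\big(\log\frac nm\big)$ |
| Private seeds, any $N$, $h_0\ge\frac{1+\varepsilon}2n$ | $O(1)$ | |

Throughout, $\varepsilon\in(0,\frac13]$.

**Theorem 1.** With private seeds, there is an $\varepsilon$-proportional protocol with
$$T=O_\varepsilon\big(\log(2+n/m)\cdot\log\log(4+N/n)\big)$$
that uses polynomially many arithmetic operations. For $m=1$, the gate makes $O_\varepsilon(\log\log(4+N/n))$ evaluations in total.

If $h_0\ge1$ and $n\le N$, the factor $\log(2+n/m)$ can be replaced by $\log(2N/h_0)$, at the price of an exhaustive search by the gate.

**Theorem 2.** Let $s\ge a\ge1$ be integers and let $N\ge6s+h_0$. Suppose that, whenever $h\in\{h_0,h_0+1\}$, a protocol admits each honest name with probability at least $2/3$ and at most $s$ Sybils in expectation. Then, even with private seeds,
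$$T\ge\frac{\ln\big(a/(m+h_0)\big)}{40\ln(24s/a)}.$$

**Theorem 3.** If the hypotheses of Theorem 2 hold with public seeds and $a\ge60$, then
$$T\ge\frac{a}{7(m+h_0)}.$$

**Theorem 4.** With private seeds and the promise $h\ge(1+\varepsilon)n/2$, there is an $\varepsilon$-proportional protocol with $m=1$ and $T=O(\varepsilon^{-9})$, for all $n$ and $N$.

**Discussion of the bounds.** The lower bounds in Table 1 follow by taking $a=\lfloor n/2\rfloor$ and $s=n$. In particular, for $7n\le N=O(n)$ and $h_0<n/2$, the optimal probation length with private seeds is
$$\Theta_\varepsilon\Big(\log\Big(2+\frac{n}{m+h_0}\Big)\Big).$$

The relevant quantity is the ratio of all computing power to the honest computing power that takes part in admission. Thus $m$ counts every evaluation that the collaboration uses for this purpose. A collaboration that devotes $\Omega(n)$ evaluations per step to admission is not constrained by our lower bounds. They concern a small validation budget, as in BTARD, or a small group facing a large crowd.

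Private seeds are an additional assumption relative to Gorbunov et al. Theorem 3 shows that the order $n/m$ cannot be improved with public seeds and no promise on $h$.

**Intuition behind the proofs.** If $k\ge4n$, most tasks of a fresh pool are computed by nobody, so their correct answers start at price zero. At the end of a sweep, correct answers have price one. An honest name always holds the correct answer to a random task. It therefore collects a constant fraction of this rise on a logarithmic scale, whenever the rise occurs. Total wealth grows by only a constant in expectation, so few names can do as well. The three accounts prevent an honest report from affecting the other names' stakes in the next step.

For Theorem 2, the attacker simulates honest names using a default answer for each task. A small fraction of the defaults are correct. Each of the others is corrected at a random one of logarithmically many popularity levels. The gate cannot search for popular tasks with wrong defaults, because the defaults that pass every level are exactly the correct ones. Sybils also dissent at just the rate at which an honest name would.

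## 4 Conclusion

We showed that the probation period proposed for BTARD can be shortened exponentially, that this requires giving up public seeds, and that a logarithmic period is necessary.

We have not determined whether the factor $\log\log(N/n)$ is needed, or the exact benefit of a promise $h_0<n/2$ when $N\gg n$. Our guarantees concern one admission round, our constants are large, and probation work is not reused for training.

# Appendix

## A Upper bounds

### A.1 Preliminaries

A pool is *fresh* if it consists of newly sampled, distinct, uniformly random tasks. We use the attacker's budget only through the following property.

**(W)** In the step in which a fresh pool is announced, Sybils report correct answers to at most $a$ of its tasks.

The probability that (W) ever fails tends to zero as $\kappa\to\infty$. We enforce it by deleting the Sybil reports of any offending step. All final bounds have enough slack to absorb this change.

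Our gate announces only random pools and assignments that do not depend on the reports. We fix $H$ and the attacker's coins. Sybil reports are then functions of the announcements made so far.

In a *seat round*, the gate announces $K$ fresh tasks, called *seats*. Each name reports one pair, its *claim*. An honest name picks a uniform seat and claims the correct answer. A *key* is a table of proposed answers. A name *holds* a seat if it is the only name whose claim for that seat agrees with the key. By (W):

- **(S1)** Sybils hold at most $a$ seats on which the key is correct.
- **(S2)** An honest name is *contested*, meaning that another name claims its seat correctly, with probability at most $n/K$. If it is uncontested and the key is correct on its seat, it holds that seat.

### A.2 Quality of a sweep

For use in Appendix A.5, we allow an approximate last step. We take $q_L(x,y)=\mathbb 1[y=\widehat H(x)]$ for a table $\widehat H$ whose expected fraction of errors on $P_L$ is at most $\nu$. Given the pools, $\widehat H$ must be independent of the honest choices in line 1. Algorithm 1 has $\nu=0$.

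Define
$$u=\ln(1+1/\eta)\ge\ln3,\qquad g(v)=v-\eta\ln(1+v/\eta)=\int_0^v\frac{r}{r+\eta}\,dr,$$
$$\phi_t(x)=\ln\big(1+q_t(x,H(x))/\eta\big),\qquad G_t(x)=\sum_y g(q_t(x,y)),$$
$$D(x)=u-\phi_0(x)-g(1)+G_0(x).$$
A bar denotes the average over the relevant pool: $P_t$ for $\phi_t$ and $G_t$, and $P_0$ for $D$.

**Lemma A.1.** We have $D(x)\ge0$. If nobody reports $(x,H(x))$ at step 0, then $D(x)\ge u-1$. If $q_0(x,y)\ge q_0(x,H(x))$ for some $y\ne H(x)$, then $D(x)\ge1/6$.

*Proof.* With $v=q_0(x,H(x))$,
$$D(x)=\int_v^1\frac{1-r}{r+\eta}\,dr+\sum_{y\ne H(x)}g(q_0(x,y)).$$
Both terms are nonnegative. For $v=0$, the integral equals $u-g(1)\ge u-1$. In the last case, $r+\eta\le3/2$ gives $D(x)\ge((1-v)^2+v^2)/3\ge1/6$. ∎

**Lemma A.2.** Suppose that $\sum_jp_j\le1$ and $p_j\le e\theta$ for all $j$. Then the new weights satisfy the same conditions. Conditionally on the past and on $P_0$, the expected number of winners is at most $4/\theta$, and every honest $i\in S$ satisfies
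$$\mathbb E\ln\frac{p_i'}{p_i}\ge\frac{\mathbb E\bar D-\nu u}{6}-\frac{k\theta}{\eta}-3u\,\mathbb P\{i\text{ wins}\}.$$

*Proof.* With $w=\sum_jw_j$, we have $\sum_jp_j'\le we^{1-w}\le1$ and $p_j'\le e\theta$.

*Total wealth.* Fix a pair $z$ whose task lies in $P_{t+1}$. Put $q=q_t(z)$, $q'=q_{t+1}(z)$, and $r=(\eta+q')/(\eta+q)$. Let $\mu$ be the value of $q$ before truncation at 1. The accounts staked on $z$ gain $\mu(r-1)/|P_t|$ in total.

If $\mu>q$, then $q=1$ and $r\le1$. Hence, in all cases,
$$\mu(r-1)\le q(r-1)=q'-q-\eta(r-1)\le q'-q-\eta\ln r=g(q')-g(q).$$
Summing over $z$ gives
$$\sum_j(w_j^{t+3}-w_j^t)\le\frac1{|P_t|}\sum_{x\in P_{t+1}}\big(G_{t+1}(x)-G_t(x)\big).$$
The half $P_{t+1}$ is drawn after $G_t$ is determined. The right side therefore has expectation $\frac12\mathbb E(\bar G_{t+1}-\bar G_t)$. Since $\bar G_L=g(1)$, summing over $t$ yields
$$\mathbb E\sum_j(w_j-p_j)\le\tfrac16\big(g(1)-\mathbb E\bar G_0\big)\le\tfrac16.\tag{1}$$
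An account above $\theta$ never changes, so each winner has $w_j>\theta/3$. By (1), the expected number of winners is at most $3.5/\theta$.

*The honest name.* Let $x_t$ be the task of $i$ at step $t$. Define $\phi_t^-$ as $\phi_t$ with the stake of $i$ omitted from the sum defining $q_t$, and put $\phi_L^-=\phi_L$. Then
$$0\le\phi_t^-\le\phi_t\le u,\qquad \phi_t-\phi_t^-\le|P_t|\theta/\eta.$$
Set
$$\xi_t=\mathbb 1[x_t\in P_{t+1}]\big(\phi^-_{t+1}(x_t)-\phi_t^-(x_t)\big).$$
If $w_i^t$ is live, then $\ln(w_i^{t+3}/w_i^t)\ge\xi_t-|P_t|\theta/\eta$.

Let $\mathcal F_t$ be generated by $P_0,\dots,P_t$, all reports before step $t$, and the reports of the other names at step $t$. Let $\mathcal F_L$ also contain $\widehat H$. The accounts $w_j^{t+1}$ depend only on pools and reports up to step $t-1$. Consequently, given $\mathcal F_t$, the task $x_t$ is uniform in $P_t$ and independent of $(P_{t+1},\phi^-_{t+1})$. It follows that
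$$\mathbb E[\xi_t\mid\mathcal F_t]=\tfrac12\mathbb E[\bar\phi^-_{t+1}\mid\mathcal F_t]-\tfrac12\bar\phi_t^-.$$
Thus $M_t=\sum_{l<t}\xi_l-\frac12\bar\phi_t^-$ is a martingale.

Let $\tau$ be the first $t\le L$ with $w_i^t>\theta$, or $L$ if there is none. This is a stopping time. With $\Pi=w_i^\tau w_i^{\tau+1}w_i^{\tau+2}$ and $\sum_t|P_t|\le2k$, we obtain
$$\ln(\Pi/p_i^3)\ge M_\tau+\tfrac12\bar\phi_\tau^--2k\theta/\eta.$$

If $i$ does not win, then $\tau=L$ and $\min\{\theta,w_i\}^3=w_i^3\ge\Pi$ by the AM–GM inequality.

If $i$ wins, then $\min\{\theta,w_i\}\ge\theta/3$. Every account is at most $\theta e^u$, because it starts below this value and changes only when live, by a factor at most $e^u$. Hence $3\ln\min\{\theta,w_i\}\ge\ln\Pi-6u$. Also, $\bar\phi_\tau^-\ge\bar\phi_L-u$.

In both cases,
$$3\ln\frac{\min\{\theta,w_i\}}{p_i}\ge M_\tau+\tfrac12\bar\phi_L-\frac{2k\theta}\eta-\tfrac{13}2u\,\mathbb 1[i\text{ wins}].$$
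Optional stopping gives $\mathbb EM_\tau=\mathbb EM_0\ge-\frac12\mathbb E\bar\phi_0$, and $\mathbb E\bar\phi_L\ge(1-\nu)u$. Take expectations, divide by 3, and subtract the first bound in (1). ∎

A *run* is a sequence of sweeps with the same $S,k,\eta,\theta$, each passing its weights to the next. It starts from $p_j=1/N'$, where $N'\ge\max\{|S|,1/\theta\}$.

**Lemma A.3.** Fix an honest $i\in S$ and an integer $\omega\ge1$. Call a sweep of a run *counted* if $i$ won fewer than $\omega$ earlier sweeps. Then
$$\mathbb E\sum_{\text{counted}}\Big(\frac{\bar D-\nu u}6-\frac{k\theta}\eta\Big)\le\ln(e\theta N')+3u\omega.$$

*Proof.* Whether a sweep is counted is known before it starts. Sum Lemma A.2 over the counted sweeps. The logarithms telescope to at most $\ln(e\theta N')$, and $i$ wins at most $\omega$ counted sweeps. ∎

### A.3 Proof of Theorem 1: reducing the number of names

Set
$$\gamma=\varepsilon/10,\qquad\lambda=\gamma^3/1000,\qquad R=\lceil8/(\gamma\lambda)^2\rceil,$$
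and assume $\nu\le\lambda$.

If $n<2\gamma R$, hold a seat round with $\lceil n/\gamma\rceil$ seats, evaluate them all, and admit the holders. This takes $O_\varepsilon(1)$ steps and suffices by (S1) and (S2). Otherwise, by using fewer validators if necessary, assume $m\le n/(2\gamma R)$.

Choose $k=m2^L\in[4n,8n)$. Put $W_j=2^{64\cdot2^j}$ and $N_j=kW_j$. Let $J\ge0$ be minimal with $N_J\ge N$, so that $J=O(\log\log(4+N/n))$. If $J=0$, all names become candidates. Otherwise, all names start in *tier* $J$, and we perform $Q=5J+\lceil62\ln(1/\gamma)\rceil$ rounds.

A round consists of 1120 sweeps on fresh pools. Each tier $j\ge1$ uses these sweeps for a separate run on its own members, with
$$N'=N_j,\qquad\eta=W_j^{-1/4},\qquad\theta=\eta/k.$$
Members that win at least one sweep are *promoted* to tier $j-1$, unless there are more than $N_{j-1}/2$ of them. Every name that is not promoted, including every name in tier 0, moves from its tier $j$ to $\min\{j+1,J\}$.

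By induction, tier $j$ never has more than $N_j$ members. Indeed, a tier $j<J$ receives at most $N_j/2$ promoted names and, if $j\ge1$, at most $N_{j-1}\le N_j/2$ others.

Consider an honest name in a tier $j\ge1$. Here $u\ge\frac14\ln W_j>22$. By (W) and Lemma A.1, every sweep has $\bar D\ge\frac34(u-1)$. Each summand in Lemma A.3 is therefore at least
$$\frac{u-1}8-\frac{\nu u}6-1\ge\frac u{16}.$$
For $\omega=1$, the right side of that lemma is $1+\frac34\ln W_j+3u\le7u$. The expected number of counted sweeps is thus at most 112. So the name wins no sweep with probability at most $0.1$.

The expected number of winners in the tier is at most $4480kW_j^{1/4}$. It exceeds $N_{j-1}/2=kW_j^{1/2}/2$ with probability less than $0.01$. Hence, given the past, the honest name is promoted with probability at least $0.89$.

Let $f$ count the rounds in which it fails to be promoted from a positive tier. Let $v$ count the rounds that it starts in tier 0. The Azuma–Hoeffding inequality gives
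$$\mathbb P\{f>Q/5\}\le e^{-2(0.09)^2Q}\le\gamma.$$
The name is promoted $Q-f-v$ times and its tier stays nonnegative, so $Q-f-v\le J+f+v$. Thus $f\le Q/5$ implies $v\ge Q/5$.

The *candidates* are the names that start at least $Q/5$ rounds in tier 0. There are at most $5N_0\le2^{70}n$ of them. Each honest name is a candidate with probability at least $1-\gamma$.

### A.4 Proof of Theorem 1: reaching proportionality

Now choose $k=m2^L$ with $L\ge1$ such that $K=Rk\in[n/\gamma,2n/\gamma)$. The gate proceeds as follows.

1. Hold a seat round with $K$ seats, and split the seats into $R$ pools of size $k$.
2. Perform a run on the candidates, with one sweep per pool and with $N'=2^{70}n$, $\eta=\frac12$, and $\theta=\lambda/k$.
3. Let the key at each seat be an answer of highest price $q_0$ in its sweep.
4. Evaluate $c=\lceil\gamma^{-2}\rceil$ independent uniform seats. If the key is correct on all of them, admit all holders.
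5. In any case, admit all names that won at least $\omega=\lceil\lambda R\rceil$ sweeps.

Let $\mathrm{err}$ be the fraction of seats on which the key is wrong.

*Sybils.* By Lemma A.2, the expected number of names admitted in item 5 is at most
$$\frac{4R}{\theta\omega}\le\frac{4k}{\lambda^2}\le\gamma n.$$
The expected number admitted through wrongly keyed seats is at most
$$K\,\mathbb E[\mathrm{err}(1-\mathrm{err})^c]\le K/(ec)\le\gamma n.$$
Together with (S1), this gives at most $a+2\gamma n$ Sybils in expectation.

*Honest names.* Fix an honest candidate, and let $A$ be the event that it wins fewer than $\omega$ sweeps. On $A$, all sweeps are counted. By Lemma A.1, the sum of their values $\bar D$ is then at least $R\cdot\mathrm{err}/6$.

We have $u=\ln3$, $\omega\le2\lambda R$, and $1\le\theta N'\le2^{70}\lambda R$. Since $\lambda R\ge8000$, also $\ln(e\theta N')\le\lambda R$. Lemma A.3 and $D\ge0$ give
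$$\frac R{36}\,\mathbb E[\mathrm{err}\,\mathbb 1_A]\le\lambda R\Big(\frac{\ln3}6+2+1+6\ln3\Big)\le10\lambda R.$$

The candidate's seat and the $c$ tested seats are uniform and independent of the run. So the probability that $A$ occurs and the key is wrong on one of them is at most $360\lambda(c+1)\le\gamma$. Adding (S2) and the failure probability of Appendix A.3, an honest name is rejected with probability at most $3\gamma$.

The two stages use $O(J+\varepsilon^{-8})$ sweeps. Each takes $O_\varepsilon(\log(2+n/m))$ steps and $m$ gate evaluations. This proves the first part of Theorem 1.

### A.5 Proof of Theorem 1: using many honest names

The following lemma applies the cluster-then-check idea of Steinhardt et al. (2016) to noiseless answers.

**Lemma A.4.** Suppose that $h\ge h_0$ and $t=\lfloor h_0^2/(2N)\rfloor\ge1$. For any pool of at most $t$ tasks, a gate with $m=1$ can obtain a table with expected error fraction at most $\nu$ in $O_\nu(\log(2N/h_0))$ steps.

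*Proof.* Let $\beta=\nu/5$. Assign each name $r=\lceil\beta^{-1}\ln(2eN/(t\beta))\rceil$ independent uniform tasks from the pool. The probability that some subset of density at least $\beta$ is missed entirely by $t$ or more names is at most
$$2^t(eN/t)^te^{-\beta rt}\le\beta.$$
Assume that this does not happen.

A name *supports* a table if all its $r$ answers agree with it. Consider the tables with at least $h_0$ supporters, which include the correct one. Choose a maximal family of them that differ pairwise on at least a $\beta$ fraction of the pool. Some member is within $\beta$ of the correct table.

Two members share fewer than $t$ supporters. If there were $\ell=\lceil2N/h_0\rceil$ members, they would together have more than $\ell h_0-\binom\ell2t\ge\ell h_0/2\ge N$ supporters. So the family has fewer than $\ell$ members.

Evaluate $O(\beta^{-2}\log(\ell/\beta))$ uniform tasks and choose the member with the fewest mismatches. By Hoeffding's inequality, its error is at most $3\beta$ with probability at least $1-\beta$. The expected error is at most $5\beta$. ∎

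If $t=0$, then $\log N=O(\log(2N/h_0))$ and the first part of Theorem 1 suffices. Otherwise, run Appendices A.3 and A.4 with last pools of size $\min\{t,\lfloor n/(2\gamma R)\rfloor\}$. Replace line 2 of each sweep by Lemma A.4 with $\nu=\lambda$. Since $n/t\le4N^2/h_0^2$, each sweep takes $O_\varepsilon(\log(2N/h_0))$ steps. This completes the proof of Theorem 1. ∎

### A.6 Proof of Theorem 4

We use the following theorem of Marcus et al. (2015). For every $r\ge3$ and every side size, there is an $r$-regular bipartite multigraph whose biadjacency matrix has second singular value at most $2\sqrt{r-1}$.

In this subsection, set
$$\gamma=\varepsilon^2/20,\qquad\rho=\varepsilon\gamma/24,\qquad z=\lceil2\rho^{-2}\ln(20/\varepsilon)\rceil,\qquad r=\lceil4\rho^{-3}\rceil.$$
Hold a seat round with $K=z(2^{d+1}-1)$ seats, where $d\ge0$ is minimal with $K\ge n/\gamma$. If $d=0$, evaluate all seats and admit the holders. Otherwise $K\le3n/\gamma$.

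After the claims, randomly partition the seats into layers of sizes $z,2z,\dots,2^dz$. Join each layer to each half of the next by a graph as above. Every name evaluates and reports the at most $2r$ neighbors of its seat in the next layer.

The gate evaluates the first layer and builds the key layer by layer. The key at a seat is the plurality answer of the holders of its neighbors in the previous layer, counted with edge multiplicity. Ties are broken lexicographically. The gate admits all holders, unless there are more than $2n$, in which case it admits nobody. This takes $1+\max\{z,2r\}=O(\varepsilon^{-9})$ steps.

Let $f(x)=1$ if the correct key would give seat $x$ an honest holder. Let $f(x)=-1$ if it would give a Sybil holder, and $f(x)=0$ otherwise. By (S2) and Markov's inequality, at most $\varepsilon n/2$ honest names are contested, except with probability $\varepsilon/10$. Since $h-a\ge\varepsilon n$, the mean of $f$ is then at least $\varepsilon n/(2K)\ge4\rho$.

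By Hoeffding's inequality for sampling without replacement, every layer has mean at least $3\rho$, except with probability $\sum_{\ell\ge0}e^{-\rho^2z2^\ell/2}\le\varepsilon/10$. Assume that neither exception occurs.

We show by induction that the key is wrong on at most a $\rho$ fraction of each layer. On the current layer, change $f$ to $-1$ wherever the key is wrong. The mean remains at least $\rho$. A seat of the next layer is keyed correctly whenever the modified $f$ has a positive average over its neighbors. These averages have mean at least $\rho$ and variance at most $4/r$. By Chebyshev's inequality, at most a $4/(r\rho^2)\le\rho$ fraction of them are nonpositive.

Thus at most $\rho K\le\varepsilon n/8$ seats are wrongly keyed, and the cap $2n$ is not exceeded. Including the exceptions, the expected number of admitted Sybils is at most $a+\varepsilon n/8+2n\cdot\varepsilon/5<a+\varepsilon n$.

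The honest names are exchangeable and $h\ge n/2$. Each is therefore rejected with probability at most $\gamma+\varepsilon/5+\varepsilon/4<\varepsilon$. ∎

## B Lower bounds

### B.1 Preliminaries

Treat $h_0$ honest names as part of the gate, which now makes at most $V=(m+h_0)T$ evaluations. Keep $6s$ further names, let any others be silent Sybils, and write $N=6s$ from now on.

In world 0, all these $N$ names are Sybils. In world $i$, name $i$ is honest and the others are Sybils. Every Sybil runs the honest program, and the attacker chooses the replies to its *calls* to $H$. Calls within a step are ordered by name. We may assume that no name repeats a call.

We describe attacks that may exceed their budget, and write $\mathbb P_i$ for the law in world $i$.

**Lemma B.1.** Suppose that, in every world, the attack exceeds $a$ evaluations in some step with probability at most $\beta$. Suppose also that events $B_i$ satisfy
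$$\mathbb P_0\{i\text{ is rejected and }B_i\text{ does not occur}\}\le\mathbb P_i\{i\text{ is rejected}\}.\tag{2}$$
Then $\frac1N\sum_i\mathbb P_0(B_i)\ge\frac12-2\beta$.

*Proof.* Stopping the attack just before it exceeds its budget makes it legal and changes each probability by at most $\beta$. So the right side of (2) is at most $\frac13+\beta$. In world 0, the average rejection probability is at least $1-s/N-\beta=\frac56-\beta$. Averaging (2) over $i$ proves the claim. ∎

### B.2 Proof of Theorem 2

Set
$$L=\Big\lfloor\log_2\frac a{20000VT^2}\Big\rfloor,\qquad\alpha=\frac a{4N}=\frac a{24s},\qquad p=\frac a{100NT},\qquad p_j=p2^{-j}.$$
We will show that
$$L\le50T\ln(1/\alpha).\tag{3}$$
This implies the theorem, because it gives
$$\frac a{m+h_0}\le40000T^3\,2^L\le40000T^3\alpha^{-35T}\le\alpha^{-40T}.$$
To prove (3), we may assume $L\ge1$, so that $a\ge40000T^2$. Define $\rho$ by $(1-\rho)^L=\alpha$. Then $\rho\le\ln(1/\alpha)/L$.

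**The attack.** Each task $x$ has an independent *deadline* $J_x\in\{1,\dots,L,\infty\}$, distributed as a variable $J$ with
$$\mathbb P\{J>j\}=(1-\rho)^j,\qquad0\le j\le L.$$
Its *default* $F(x)$ equals $H(x)$ if $J_x=\infty$, and is an independent uniform string otherwise. In particular, $F(x)$ is uniform and independent of $J_x$.

A task starts *open* at level 0. A Sybil call to a closed task returns $H(x)$. A Sybil call to an open task at level $j$ is handled as follows.

- With probability $p_j$, the call is a *trigger*. It returns $F(x)$ and raises the level to $j+1$. If $j+1=J_x$, the task is *corrected*. The task closes if it is corrected or reaches level $L$.
- Otherwise, the call draws an independent *guess* $J'$ from the law of $J$ conditioned on $J>j$. If $J'=\infty$, it returns $F(x)$. If $J'<\infty$, it *dissents* by returning a fresh uniform string.

The attack uses no information about honest calls.

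**The budget.** The attacker evaluates $H(x)$ only at a correction, or at the first Sybil call to a task with $J_x=\infty$. The expected number of triggers is at most $pNT=a/100$. So there are more than $a/2$ corrections with probability at most $1/50$.

The number of evaluations of the second kind in a step is dominated by $\mathrm{Bin}(N,\alpha)$, whose mean is $a/4$. It exceeds $a/2$ with probability at most $e^{-a/12}$. Since $Te^{-a/12}\le0.01$, we may take $\beta=0.03$.

**Comparing the worlds.** Let $B_i$ be the event that at least one of the following happens:

- (a) a call of $i$ is a trigger;
- (b) $i$ draws a guess at a task that the gate evaluates at any time;
- (c) $i$ draws a guess $J'$ at a task $x$ whose level later reaches $\min\{J',J_x\}$.

Fix the coins of the gate and of the names' programs. A *record* lists the defaults and all calls, gate evaluations, replies, triggers, corrections, and guesses. In world $i$, record an honest call to an open task $x$ as a non-trigger with guess $J_x$. A record determines both $B_i$ and the gate's decision.

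Different tasks use independent randomness. The probability of a record consistent with the programs is therefore a product over tasks. Each factor is the probability that the task responds as recorded to its recorded sequence of requests.

Take a record outside $B_i$. The factors in worlds 0 and $i$ agree for every task that $i$ did not call while it was open. Consider a remaining task $x$. Suppose that $i$ called it at level $j$, with guess $b$ and reply $y$, and that its final level is $j^*\ge j$. The gate never evaluates $x$, the task is never corrected, and $b>j^*$.

Let $\chi=2^{-\kappa}$ if $b<\infty$, and $\chi=\mathbb 1[y=F(x)]$ otherwise. Let $C$ be the probability of the recorded default and of the other names' triggers, guesses, and fresh strings at $x$. The factors in worlds 0 and $i$ are, respectively,
$$C\,\mathbb P\{J>j^*\}\,(1-p_j)\,\frac{\mathbb P\{J=b\}}{\mathbb P\{J>j\}}\,\chi\qquad\text{and}\qquad C\,\mathbb P\{J=b\}\,\chi.$$
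This includes the case $j^*=L$, in which all calls after closing return $H(x)=F(x)$. Since $j^*\ge j$, the first factor is at most the second. Summing over records proves (2).

It remains to bound the expected number of names of each type in world 0.

**Type (a).** There are at most $pNT\le N/600$ such names in expectation.

**Type (b).** Let $c_x$ be the total number of guesses drawn at $x$. From any call onward, the conditional expected number of guesses at its task is at most $\sum_{j<L}1/p_j\le2^L/p$. Since $c_x^2\le2(1+\dots+c_x)$ and there are at most $NT$ calls,
$$\mathbb E\sum_xc_x^2\le2NT\,2^L/p.$$
The gate evaluates at most $V$ tasks. By the Cauchy–Schwarz and Jensen inequalities, the expected number of names of type (b) is at most
$$\sqrt{2VNT\,2^L/p}=N\sqrt{200VT^2\,2^L/a}\le N/10.$$

**Type (c) but not (b).** A guess drawn at level $j$ dissents with probability $\zeta_j=1-(1-\rho)^{L-j}\ge\rho$. Give it the weight
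$$\rho+\frac\rho{\zeta_j}\,\mathbb 1[\text{it dissents}].$$
This weight has mean $2\rho$ and is at most 2. Let $v_x$ be the total weight of the guesses drawn at $x$ so far.

Condition on the record so far, with the values of finite guesses hidden. These values do not affect the execution. Suppose that a trigger occurs at a task that the gate has not yet evaluated. It causes a correction with conditional probability $\rho$. An earlier dissenting guess drawn at level $j_0$ equals the new level with conditional probability at most $\rho/\zeta_{j_0}$. So the trigger creates at most $v_x$ names of type (c) in expectation.

For a call to an open task $x$ at level $j$, put $Y=p_jv_x$, computed just before the call. The expected number of names of type (c) but not (b) is at most $\mathbb E\sum Y$, where the sum is over all such calls.

Consider the potential
$$\Phi=\sum_xp_{\mathrm{level}(x)}\,v_x^2.$$
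A trigger halves the term of its task. A guess increases $v_x$ by a weight with mean $2\rho$ and second moment at most $4\rho$. The conditional expected change of $\Phi$ at a call is therefore at most
$$-\tfrac12Y^2+4\rho Y+4\rho p\le-\rho Y+\tfrac{25}2\rho^2+4\rho p.$$
Since $\Phi$ starts at zero and stays nonnegative,
$$\mathbb E\sum Y\le\big(\tfrac{25}2\rho+4p\big)NT\le\big(\tfrac{25}2\rho T+\tfrac1{150}\big)N.$$

**Combining the bounds.** Lemma B.1 now gives
$$0.44\le\tfrac1{600}+\tfrac1{10}+\tfrac1{150}+\tfrac{25}2\rho T.$$
Hence $\rho T\ge1/50$. Together with $\rho\le\ln(1/\alpha)/L$, this proves (3). ∎

### B.3 Proof of Theorem 3

We may assume $T\le a$. Put $b=\lceil2N/a\rceil\le3N/a$. The first $b$ calls to a task by the $N$ names are *early*, and all later calls are *late*. Honest calls are included in this count, which is possible because seeds are public.

Early Sybil calls return independent uniform strings. Late Sybil calls return $H(x)$, with one exception. If the honest name made an early call to $x$, all late calls return a common independent uniform string instead.

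Let $B_i$ be the event that the gate evaluates a task to which $i$ makes an early call. Consider a sequence of calls, gate evaluations, and replies outside $B_i$. At each task where $i$ is early, the early replies and the common late reply are independent uniform strings in both worlds. At every other task, the two worlds follow the same rules. The sequence therefore has the same probability in both worlds, and (2) holds. Moreover,
$$\sum_i\mathbb P_0(B_i)\le Vb\le3VN/a.$$

To spread its work, the attacker draws an independent uniform offset $o_x\in\{1,\dots,b\}$ for each task. It evaluates $H(x)$ at the $o_x$-th call, so the answer is ready before any late call.

Calls and replies do not depend on the offsets. Given all calls, the number of evaluations in a step is a sum of independent indicators with mean at most $N/b\le a/2$. It exceeds $a$ with probability at most $e^{-a/6}$. We may therefore take $\beta=ae^{-a/6}<0.003$.

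Lemma B.1 gives $3V/a\ge0.494$, so $(m+h_0)T=V\ge a/7$. ∎
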